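\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\ws}{\hat{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Minimax optimal sparse data-driven quadrature rules\\ via Gaussian projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how accurately a sparse quadrature rule, built from snapshots, can integrate a Lipschitz family of parametrized functions uniformly in the parameter. The \textit{a priori} estimate of Manucci, Aguado and Borzacchiello has three terms: the singular value tail after $\cR$ modes, a residual, and a term proportional to the fill distance of the training set. We construct a random rule with non-negative weights and at most $\cR+n+2$ nodes for which, up to absolute constants, the first term is divided by at least $n$, the second vanishes, and the third is multiplied by $\sqrt{q/n}$. Here $q$ is the number of parameters plus the logarithm of the number of snapshots.\\
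We also give a finer estimate in terms of the effective dimension of the snapshots. We prove that it is minimax optimal for every sequence of singular values, up to absolute constants and one node. The rule is computed in a logarithmic number of rounds of convex quadratic programming. Two analytical examples compare the rates with those previously available.
\end{abstract}

{\bf Keywords: }Sparse quadrature rules, parametrized integrals, hyper-reduction, effective dimension, partial colouring, minimax error.

\section{Background and motivations}
We are concerned with the repeated evaluation of the integrals
\[
I_k(\mu)=\int_\Omega f_k(x;\mu)\,\mathrm{d}x,\qquad k=1,\dots,K,\quad \mu\in\mathcal{D}\subset\R^P,
\]
as required in the online phase of a reduced order model. An accurate \textit{full order} rule with $\cN$ nodes and weights $w$ is available, but it is too expensive. One looks for a \textit{sparse} rule, with weights $\ws$ carried by $\cK\ll\cN$ of the nodes. The only data are the \textit{snapshots}, that is, the integrands at $M$ training parameters.

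Such rules are commonly computed by greedy selection \cite{HCF}, by linear programming \cite{PY} or by $\ell^p$-quasi-norm minimization \cite{MAB}. Extending the analysis of Patera and Yano \cite{PY}, Manucci, Aguado and Borzacchiello \cite[Theorem 2]{MAB} bound the difference between the full and the sparse rule, for all $k$ and $\mu$, by
\begin{equation}\label{old}
(\|w\|_2+\|\ws\|_2)\,\cT_\cR+\epsilon_1S_f+2|\Omega|L_f\Delta,
\qquad \cT_\cR=\Big(\sum_{j>\cR}\sigma_j^2\Big)^{1/2}.
\end{equation}
Here $\sigma_j$ are the singular values of the snapshot matrix, $\epsilon_1$ is the residual on the $\cR$ retained modes, and $S_f$ depends on the snapshots. Moreover, $L_f$ is a Lipschitz constant in $\mu$ and $\Delta$ is the fill distance of the training set. Estimates for a structured form of data compression have since been given in \cite{LS}.

The first term of \eqref{old} can be improved with results on kernel quadrature. Hayakawa, Oberhauser and Lyons \cite{HOL} bound the error of positive rules by a spectral tail. Neumayer, Sch\"afer and Ullrich \cite[Theorem 1.4]{NSU} obtain the tail after $n$ modes divided by $\sqrt n$, with $Cn$ nodes, and show that $C\approx2.62$ is admissible. In the present setting their result controls the Euclidean norm of the vector of training errors, for which it has the optimal order. The quantity in \eqref{old} is instead a maximum, and it includes parameters outside the training set.

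Maximum norms are the subject of discrepancy theory, which Reis and Rothvoss applied to sparse convex combinations \cite{RR22}. Ercan \cite[Theorem 1.6]{Er} constructs random equal-weight rules with $n$ nodes and maximum error $O(1/n)$ on features of bounded Euclidean diameter, whose fluctuations on all other integrands are of Monte Carlo size. This is the closest result known to us in the case $\cR=0$. Its maximum-norm bound does not improve with the decay of the singular values. To profit from a fast decay, each retained mode should cost only one node. Friedland \cite{Fr} achieves this count for exact linear constraints in a different problem, the spectral approximation of sums of matrices.

The rule proposed here improves all the terms of \eqref{old} under the same hypotheses. With at most $\cR+n+2$ nodes, its expected uniform error is at most an absolute constant times
\[
\frac{\|w\|_2\,\cT_\cR}{n}+|\Omega|L_f\Delta\,\min\Big\{1,\sqrt{\frac{P+\log(KM)}{n}}\Big\},
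\]
see Corollary \ref{cor}. The main result, Theorem \ref{main}, replaces the truncation rank by an effective dimension. Theorem \ref{opt} shows that this form is optimal for every spectrum. The estimates concern a new rule, not the output of the algorithm in \cite{MAB}. This is unavoidable, since we shall see that no deterministic method can improve the last term of \eqref{old} uniformly in $\cN$.

\section{Problem formulation}
The full rule has nodes $x_1,\dots,x_\cN$ and weights $w_i>0$ with $\sum_iw_i=|\Omega|$. We identify a function with the vector of its values at the nodes. A sparse rule is a vector $\ws\ge0$ with $\cK$ non-zero entries and $\sum_i\ws_i=|\Omega|$. Its error is
\[
\Err(\ws)=\sup_{\mu\in\mathcal D}\max_{k\le K}|I_k^{\rm full}(\mu)-I_k^{\rm sparse}(\mu)|
=\sup_{\mu\in\mathcal D}\max_{k\le K}|\langle f_k(\cdot\,;\mu),\ws-w\rangle|.
\]
The training set is $\Xi=\{\mu_1,\dots,\mu_M\}\subset\mathcal D$, and $\Delta=\sup_{\mu\in\mathcal D}\dist(\mu,\Xi)<\infty$. As in \cite{MAB}, we assume that
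\begin{equation}\label{lip}
|f_k(x_i;\mu)-f_k(x_i;\mu')|\le L_f\|\mu-\mu'\|_2\qquad\forall\, i,\ k,\ \mu,\ \mu'.
\end{equation}
The snapshots $f_k(\cdot\,;\mu_m)$ are the rows of $A\in\R^{KM\times\cN}$. This matrix has singular values $\sigma_j$ and right singular vectors $\zeta_j$, called modes. In \cite{MAB} a row of ones is appended to $A$, which can only increase $\cT_\cR$.

Let $s_1\ge s_2\ge\dots$ be the singular values of $|\Omega|^{1/2}A\diag(w)^{1/2}$. For equal weights, $s_j=\|w\|_2\sigma_j$. Given a Tikhonov parameter $\lambda>0$, the \textit{effective dimension} is
\begin{equation}\label{deff}
d_\lambda=\sum_j\frac{s_j^2}{s_j^2+\lambda};
\end{equation}
see \cite{Ba} for its role in kernel quadrature.

Multiplying $w$, $\ws$, $|\Omega|$ and $\sqrt\lambda$ by a common factor leaves $d_\lambda$ unchanged and scales both sides of our error estimates. We therefore take $|\Omega|=1$ in Section \ref{sec:alg}, in Lemma \ref{global} and in all proofs. We write $\odot$ for the componentwise product, $\mathbf 1$ for the vector of ones and $\Gamma$ for a standard Gaussian vector in $\R^\cN$.

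\section{From the full order rule to a sparse rule}\label{sec:alg}
The construction takes as input a matrix $B$ with $\cN$ columns, a number $\lambda>0$, and a vector $h$ with positive entries and $\langle h,w\rangle=1$. The principal choice is $B=A$ and $h=\mathbf 1$. For $y\ge0$ set
\[
\Sigma(y)=B\diag(y_i/h_i)B^T,\qquad d(y)=\tr\big[\Sigma(y)(\Sigma(y)+\lambda I)^{-1}\big].
\]
For the principal choice, $d(w)=d_\lambda$. The function $d$ is concave, because the trace of the inverse is convex on positive definite matrices.

Fix a subspace $V\subset\R^\cN$ containing $\mathbf 1$, $h$ and $\nabla d(w)$, and let
\[
\cY=\{y\ge0:\ y-w\perp V\}.
\]
Every $y\in\cY$ satisfies
\begin{equation}\label{inv}
\sum_iy_i=1,\qquad \sum_iy_ih_i=1,\qquad d(y)\le d(w),
\end{equation}
the last relation by concavity. Starting from $y=w$, we move inside $\cY$ and reduce the \textit{excess}
\[
\eta(y)=|\operatorname{supp}y|-\dim V-d(w)
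\]
by a fixed proportion in each round. A move has the form $y\mapsto y\odot(\mathbf 1+z)$ with $\|z\|_\infty\le1$.

\subsection{The choice of directions}
We first find directions with little effect on $By$, in a number proportional to the excess. The exchange argument below is the one used in strong rank-revealing factorizations \cite{GE}.

\begin{lemma}\label{dir}
Let $y\in\cY$ have support $\mathcal I$ and excess $\eta>0$, and put $r=\lceil3\eta/4\rceil$. There are a set $S\subset\mathcal I$ with $r$ elements and vectors $t^i\in\R^{\mathcal I}$, $i\in S$, such that
\[
t^i_j=\delta_{ij}\quad(j\in S),\qquad y\odot t^i\perp V,\qquad
\|B(y\odot t^i)\|_2\le\kappa:=\sqrt{8\lambda/\eta}.
\]
\end{lemma}
\begin{proof}
On $H=\{z\in\R^{\mathcal I}:y\odot z\perp V\}$ consider the two Euclidean norms
\[
|z|_0^2=\sum_iy_ih_iz_i^2,\qquad |z|_*^2=|z|_0^2+\lambda^{-1}\|B(y\odot z)\|_2^2.
\]
In this proof, orthogonality and distances in $H$ refer to $|\cdot|_*$. Let $u^i\in H$ represent the functional $z\mapsto z_i$. If $E\subset H$ has orthonormal basis $(b^j)$ and orthogonal projector $\Pi_E$, then
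\begin{equation}\label{trace}
\sum_{i\in\mathcal I}y_ih_i|\Pi_Eu^i|_*^2=\sum_j|b^j|_0^2\le\dim E.
\end{equation}
For $E=H$ the middle sum equals $\sum_j\lambda/(\lambda+\nu_j)$, where $\nu_j$ are the eigenvalues of the form $\|B(y\odot z)\|_2^2$ relative to $|z|_0^2$ on $H$. On the whole of $\R^{\mathcal I}$, the non-zero eigenvalues of this form are those of $\Sigma(y)$. By interlacing and \eqref{inv},
\[
\sum_{i\in\mathcal I}y_ih_i|u^i|_*^2=\dim H-\sum_j\frac{\nu_j}{\nu_j+\lambda}\ge|\mathcal I|-\dim V-d(y)\ge\eta.
\]
Subtract \eqref{trace} and use $\sum_iy_ih_i=1$. We obtain
\begin{equation}\label{far}
\max_{i\in\mathcal I}\dist(u^i,E)^2\ge\eta-(r-1)>\eta/4\qquad\text{whenever }\dim E\le r-1.
\end{equation}

In particular, some $r$ of the $u^i$ are linearly independent. Choose such a set $S$ whose Gram determinant cannot be more than doubled by exchanging one index. For $i\in S$ let $E_i=\operatorname{span}\{u^j:j\in S\setminus\{i\}\}$. The Gram determinant of $S$ is that of $S\setminus\{i\}$ times $\dist(u^i,E_i)^2$. Hence \eqref{far} gives $\dist(u^i,E_i)^2\ge\eta/8$.

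Let $(t^i)_{i\in S}$ be the basis dual to $(u^i)_{i\in S}$ in their span. Then $t^i_j=\delta_{ij}$ for $j\in S$, and $|t^i|_*^2=\dist(u^i,E_i)^{-2}\le8/\eta$. The claim follows from $\|B(y\odot t^i)\|_2^2\le\lambda|t^i|_*^2$.
\end{proof}

\subsection{The Gaussian projection}
Next we combine these directions so that many entries of $z$ reach $\pm1$. This is a partial colouring problem of Koml\'os type \cite{Sp}. We solve it by projecting a Gaussian vector onto a convex set, as proposed by Rothvoss \cite{Ro}. Keep the notation of Lemma \ref{dir} and put $\tau=5/\sqrt r$.

\begin{lemma}\label{step}
One can construct a random vector $v$ for which, in every outcome,
\begin{equation}\label{step1}
y+v\in\cY,\qquad \eta(y+v)\le\tfrac{13}{16}\eta,\qquad \|Bv\|_\infty\le8\kappa.
\end{equation}
Moreover, for every even convex function $\Phi:\R^\cN\to[0,\infty)$,
\begin{equation}\label{step2}
\E\,\Phi(v/\tau)\le5\,\E\,\Phi(\sqrt y\odot\Gamma).
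\end{equation}
\end{lemma}
\begin{proof}
Let $F$ be the matrix with columns $B(y\odot t^i)$, $i\in S$. Its squared Frobenius norm is at most $r\kappa^2$. Let $U$ consist of the vectors $z=\sum_{i\in S}\xi_it^i$ with $\xi$ orthogonal to the first $\lfloor r/8\rfloor$ right singular vectors of $F$. Then $7r/8\le\dim U\le r$. Since $\xi$ is the restriction of $z$ to $S$,
\begin{equation}\label{ltwo}
\|B(y\odot z)\|_2^2=\|F\xi\|_2^2\le8\kappa^2\|\xi\|_2^2\le8r\kappa^2
\qquad(z\in U,\ \|z\|_\infty\le1).
\end{equation}
Consider the symmetric polytope
\[
Q=\{z\in U:\ \|z\|_\infty\le1,\ \|B(y\odot z)\|_\infty\le8\kappa\}.
\]
By \eqref{ltwo}, at any point of $Q$ at most $r/8$ entries of $B(y\odot z)$ have modulus $8\kappa$.

Give $U$ the inner product $\langle z,z'\rangle_y=\sum_iy_iz_iz_i'$. By \eqref{inv}, $Q$ lies in its unit ball. Let $G$ be a standard Gaussian vector in this space, and let $Z$ be the point of $Q$ nearest to $\tau G$.

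We first count the entries of $Z$ equal to $\pm1$, with the divergence formula used in \cite{MW}. The nearest-point map is 1-Lipschitz and piecewise affine. Almost everywhere, its derivative is the orthogonal projector onto the direction space of the smallest face containing the image. Let $D$ be the dimension of the smallest face containing $Z$. Gaussian integration by parts gives
\[
\tau\,\E D=\E\langle G,Z\rangle_y\le\E\langle G,G\rangle_y^{1/2}\le\sqrt r.
\]
Thus $\E D\le r/5$, and $D\le r/4$ with probability at least $1/5$. In that case at least $\dim U-D\ge5r/8$ of the inequalities defining $Q$ are active at $Z$, and at most $r/8$ of them come from $B$. Therefore the event
\[
\mathcal A=\{|Z_i|=1\text{ for at least }r/2\text{ indices }i\in\mathcal I\}
\]
has probability at least $1/5$.

Draw independent copies of $Z$ until $\mathcal A$ occurs. Choose $z=\pm Z$ so that at least $r/4\ge3\eta/16$ entries of $z$ equal $-1$, and set $v=y\odot z$. The corresponding weights vanish in $y+v$, and \eqref{step1} follows.

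For \eqref{step2} we use a standard martingale argument, see \cite{Ha}. Before conditioning on $\mathcal A$ we have $Z/\tau=\Psi(G)$, where $\Psi$ is odd and Lipschitz and $\nabla\Psi$ is almost everywhere an orthogonal projector. Let $W,W'$ be independent Brownian motions in $U$. By the Clark--Ocone formula,
\[
\Psi(W_1)=\int_0^1H_t\,\mathrm dW_t,\qquad H_t=\E[\nabla\Psi(W_1)\mid W_s,\ s\le t],\qquad 0\preceq H_t\preceq I.
\]
By L\'evy's characterization, $\Psi(W_1)+\int_0^1(I-H_t^2)^{1/2}\mathrm dW_t'$ is standard Gaussian. Its conditional expectation given $W$ is $\Psi(W_1)$. Furthermore, $G$ has the law of the $\langle\cdot,\cdot\rangle_y$-orthogonal projection of $(\Gamma_i/\sqrt{y_i})_{i\in\mathcal I}$ onto $U$. Two applications of Jensen's inequality give
\[
\E\,\Phi(y\odot Z/\tau)\le\E\,\Phi(y\odot G)\le\E\,\Phi(\sqrt y\odot\Gamma).
\]
Conditioning on $\mathcal A$ costs at most a factor $5$ because $\Phi\ge0$. The choice of sign has no effect because $\Phi$ is even.
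\end{proof}

\subsection{The algorithm}
Fix a real number $n>0$ and proceed as follows.
\begin{enumerate}
\item Set $y=w$.
\item While $\eta(y)\ge n$, replace $y$ by $y+v$, with $v$ drawn afresh as in Lemma \ref{step}.
\item Return $\ws=y$.
\end{enumerate}
Sparsification by repeated partial colouring and a choice of sign goes back to \cite{RR20}. In \cite{Fr}, progress is measured by the nullity of the exact constraints. The excess plays that role here, and Lemma \ref{dir} is what allows the effective dimension to be subtracted as well.

Each round removes at least one node and multiplies the excess by at most $13/16$, so there are $O(\log(2\cN))$ rounds. The set $S$ can be found by greedy pivoting followed by exchanges. The greedy volume is within a factor $r!$ of the largest one \cite{CM}, so at most $2\log_2r!$ exchanges occur. In exact arithmetic, a round therefore requires polynomially many standard linear algebra operations and, on average, at most five convex quadratic programs.

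\section{Error Analysis}
We begin with an estimate that needs no regularity in the parameter.

\begin{lemma}\label{global}
In every outcome, $\ws\in\cY$ has $\cK<\dim V+d(w)+n$ nodes and
\begin{equation}\label{g1}
\|B(\ws-w)\|_\infty\le230\sqrt{\lambda/n}.
\end{equation}
For every even convex function $\Phi:\R^\cN\to[0,\infty)$,
\begin{equation}\label{g2}
\E\,\Phi\Big(\frac{\sqrt n}{60}(\ws-w)\Big)\le5\sup_{y\in\cY}\E\,\Phi(\sqrt y\odot\Gamma).
\end{equation}
\end{lemma}
\begin{proof}
The bound on $\cK$ is the stopping criterion. Put $\gamma=\sqrt{13/16}$, so that $1-\gamma>0.0986$. Say that a round has level $j\ge0$ if its initial excess lies in $[n\gamma^{-2j},n\gamma^{-2j-2})$. By \eqref{step1}, each level contains at most one round. In a round of level $j$,
\begin{equation}\label{level}
8\kappa\le8\sqrt8\,\gamma^j\sqrt{\frac\lambda n}\le230\,c_j\sqrt{\frac\lambda n},
\qquad \tau\le\frac{10\gamma^j}{\sqrt{3n}}\le\frac{60\,c_j}{\sqrt n},
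\end{equation}
where $c_j=(1-\gamma)\gamma^j$. Since $\sum_jc_j=1$, summing over the rounds proves \eqref{g1}.

Let $X_j=v/\tau$ for the round of level $j$, and $X_j=0$ if there is no such round. By \eqref{level},
\[
\frac{\sqrt n}{60}(\ws-w)=\sum_jc_j\beta_jX_j\qquad\text{with random }\beta_j\in[0,1].
\]
An even convex function is non-decreasing along rays from the origin. Hence the left side of \eqref{g2} is at most $\sum_jc_j\E\,\Phi(X_j)$.

Let $\Lambda$ denote the right side of \eqref{g2}. The events ``the $l$-th round takes place and has level $j$'', $l\ge1$, are disjoint, and each is determined by the preceding rounds. Given any of them, $\Phi(X_j)$ has expectation at most $\Lambda$ by \eqref{step2}. Outside their union, $\Phi(X_j)=\Phi(0)\le\Lambda$. Thus $\E\,\Phi(X_j)\le\Lambda$ for every $j$.
\end{proof}

Estimate \eqref{g1} controls the snapshots, which the algorithm has seen. Estimate \eqref{g2} holds for functions $\Phi$ unknown to the algorithm, so it can be applied to the remaining parameters. This leads to the main result. For $0<\delta\le1$ write
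\[
\Theta_\delta=\sqrt P+\sqrt{2\log(10KM/\delta)}.
\]

\begin{theorem}\label{main}
Assume \eqref{lip} and let $\lambda,n>0$. From $w$ and the snapshots alone, the algorithm produces a rule with non-negative weights of sum $|\Omega|$ and with
\[
\cK<d_\lambda+n+2
\]
nodes. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{new}
\Err(\ws)\le230\sqrt{\frac\lambda n}+|\Omega|L_f\Delta\,\min\Big\{2,\frac{60\,\Theta_\delta}{\sqrt n}\Big\}.
\end{equation}
With $\delta=1$, the right side bounds $\E\Err(\ws)$. With the minimum replaced by $2$, the estimate holds in every outcome.
\end{theorem}
\begin{proof}
Take $B=A$, $h=\mathbf 1$ and $V=\operatorname{span}\{\mathbf 1,\nabla d(w)\}$. Lemma \ref{global} gives the number of nodes. For $\mu\in\mathcal D$, let $\mu_{m(\mu)}$ be a nearest training parameter, and put
\[
g_{k,\mu}=f_k(\cdot\,;\mu)-f_k(\cdot\,;\mu_{m(\mu)}),\qquad
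N(z)=\sup_{k,\mu}|\langle g_{k,\mu},z\rangle|,\qquad \ell=L_f\Delta.
\]
Then $\Err(\ws)\le\|A(\ws-w)\|_\infty+N(\ws-w)$, and the first term is bounded by \eqref{g1}. Since $\|g_{k,\mu}\|_\infty\le\ell$, we always have $N(\ws-w)\le2\ell$. We may now assume $\ell>0$.

Fix $y\in\cY$. The variable $N(\sqrt y\odot\Gamma)$ is the largest of the $2KM$ variables
\[
Y_{k,m,\pm}=\sup_{\mu:\,m(\mu)=m}\pm\langle g_{k,\mu},\sqrt y\odot\Gamma\rangle.
\]
If $m(\mu)=m(\mu')$, the corresponding increment of this Gaussian process has variance
\[
\sum_iy_i\big(f_k(x_i;\mu)-f_k(x_i;\mu')\big)^2\le L_f^2\|\mu-\mu'\|_2^2.
\]
We compare with the process $L_f\langle\mu-\mu_m,\Gamma'\rangle$, where $\Gamma'$ is standard Gaussian in $\R^P$. The Sudakov--Fernique inequality gives $\E Y_{k,m,\pm}\le\ell\sqrt P$.

Each $Y=Y_{k,m,\pm}$ is an $\ell$-Lipschitz function of $\Gamma$. Gaussian concentration therefore gives $\E e^{\beta(Y-\E Y)/\ell}\le e^{\beta^2/2}$ for $\beta>0$; see \cite{BLM} for both inequalities. Applying \eqref{g2} to $\Phi=\exp(\beta N/\ell)$, we find
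\[
\E\exp\Big(\frac{\beta\sqrt n}{60\,\ell}N(\ws-w)\Big)\le10KM\exp\big(\beta\sqrt P+\beta^2/2\big).
\]
Choose $\beta=\sqrt{2\log(10KM/\delta)}$. By Markov's inequality, $N(\ws-w)\le60\,\ell\,\Theta_\delta/\sqrt n$ with probability at least $1-\delta$. For $\delta=1$, Jensen's inequality gives the same bound for the expectation.
\end{proof}

A second choice of $B$, $h$ and $V$ expresses the estimate through the quantities in \eqref{old}.

\begin{corollary}\label{cor}
Assume \eqref{lip}, and let $0\le\cR\le\cN$ and $n\ge1$ be integers. The algorithm produces a non-negative rule with $\cK\le\cR+n+2$ nodes that agrees with the full rule on $\mathbf 1,\zeta_1,\dots,\zeta_\cR$. In each of the three senses of Theorem \ref{main}, it satisfies
\begin{equation}\label{new2}
\Err(\ws)\le\frac{460}{n}\,\|w\|_2\,\cT_\cR+|\Omega|L_f\Delta\,\min\Big\{2,\frac{85\,\Theta_\delta}{\sqrt n}\Big\}.
\end{equation}
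\end{corollary}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto the first $\cR$ modes. Run the algorithm with $n/2$ in place of $n$ and with
\[
B=A(I-\Pi),\qquad h=w/\|w\|_2^2,\qquad \lambda=2\|w\|_2^2\cT_\cR^2/n,
\]
taking $V=\operatorname{span}\{\mathbf 1,h,\nabla d(w),\zeta_1,\dots,\zeta_\cR\}$. If $\cT_\cR=0$, then $B=0$ and we take any $\lambda>0$.

We have $\tr\Sigma(w)=\|w\|_2^2\cT_\cR^2$, so $d(w)\le n/2$ and $\cK<\cR+3+n$. Exactness on the modes gives $A(\ws-w)=B(\ws-w)$. This vector vanishes if $\cT_\cR=0$, and otherwise \eqref{g1} bounds it by the first term of \eqref{new2}. The second term follows as in Theorem \ref{main}, since $60\sqrt2<85$.
\end{proof}

By exactness and the Cauchy--Schwarz inequality, this rule also satisfies \eqref{old} with $\epsilon_1=0$, so the smaller of the two bounds may be used. Notice that $\|\ws\|_2$ does not appear in \eqref{new2}. For equal weights $w$, it exceeds $\|w\|_2$ by a factor of at least $\sqrt{\cN/\cK}$.

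Randomness is necessary for the gain in the last term. Suppose that $w$ has equal weights, and let a deterministic method return $\ws$ when all the snapshots vanish. The family
\[
f_k(x_i;\mu)=L_f\dist(\mu,\Xi)\operatorname{sign}(\ws_i-w_i)
\]
has these snapshots and satisfies \eqref{lip}. Its error is $L_f\Delta\|\ws-w\|_1\ge2|\Omega|L_f\Delta(1-\cK/\cN)$.

\medskip
It remains to see whether a better estimate exists in terms of the same quantities. Fix $|\Omega|,L_f,\Delta>0$, integers $P,K,M\ge1$, and numbers $s_1\ge\dots\ge s_J>0$ with $0\le J\le KM$. Let $\mathcal C$ be the class of all problems of Section 2 with these values, the $s_j$ being the non-zero weighted singular values. The full rule, $\mathcal D$ and $\Xi$ vary within $\mathcal C$.

A \textit{method} receives the full rule, $\mathcal D$, $\Xi$ and the snapshots. It returns a random vector $\ws$ with sum $|\Omega|$ and at most $\cK$ non-zero entries, which may have either sign. Define
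\begin{gather*}
\Err^*(\cK)=\inf_{\text{methods}}\ \sup_{\mathcal C}\ \E\Err(\ws),\qquad q=P+\log(KM),\\
\mathcal E(t)=\inf\Big\{\sqrt{\lambda/n}+|\Omega|L_f\Delta\min\{1,\sqrt{q/n}\}:\ \lambda,n>0,\ d_\lambda+n\le t\Big\}.
\end{gather*}

\begin{theorem}\label{opt}
There are absolute constants $c,C>0$ such that, for all these data and all integers $\cK\ge2$,
\[
c\,\mathcal E(\cK)\le\Err^*(\cK)\le C\,\mathcal E(\cK-1).
\]
The upper bound holds with non-negative weights.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{main}, because $\Theta_1$ is at most an absolute multiple of $\sqrt q$.

For the lower bound, suppose that a method has expected error at most $\epsilon>0$ throughout $\mathcal C$. Put $a=C_0\epsilon$, where the absolute constant $C_0\ge20$ is fixed below. Set
\[
\ell=L_f\Delta,\qquad u_j=\frac{s_j^2}{a^2},\qquad
\varphi(n)=n+\sum_{j\le J}\frac{u_j}{u_j+n},\qquad
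n_0=\begin{cases}q\ell^2/a^2,&\ell>a,\\0,&\ell\le a.\end{cases}
\]
If $n>0$, $n\ge n_0$ and $\lambda=na^2$, then $d_\lambda+n=\varphi(n)$ and the expression minimized in $\mathcal E$ is at most $2a$. It therefore suffices to find such an $n$ with $\varphi(n)\le\cK$.

Let $n$ minimize $\varphi$ on $[n_0,\infty)$, and put $b_j=u_j/(u_j+n)^2$. Since $\varphi'(n)=1-\sum_jb_j$,
\begin{equation}\label{kkt}
\sum_jb_j\le1,\qquad\text{with equality if }n>n_0.
\end{equation}
Call $j$ \textit{heavy} if $u_j\ge n/8$ and \textit{light} otherwise. Let $R$ be the number of heavy indices, and let $\bar u$ be the sum of the light $u_j$. We have $1/u_j\le81b_j$ for heavy $j$ and $u_j\le4n^2b_j$ for light $j$. Hence
\begin{equation}\label{hl}
\sum_{j\ \rm heavy}\frac1{u_j}\le81,\qquad \bar u\le4n^2.
\end{equation}

\textit{The snapshots.} Divide $\Omega=[0,1]$ into blocks. A heavy index receives a block of length $\omega_j=1/(324u_j)$. By \eqref{hl}, these blocks have total length at most $1/4$. Share the remaining length among the light indices in proportion to $u_j$, so that their blocks have lengths $\omega_j\le u_j/\bar u$. If there is no light index, keep the remainder as one additional block.

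Split the blocks into cells of length at most $1/(4\cK)$. Each cell carries one node, weighted by its length, and all functions will be constant on cells. For $j\le J$, let row $j$ of $A$ be $s_j\omega_j^{-1/2}$ times the indicator of block $j$, and let the other rows vanish. The rows of $A\diag(w)^{1/2}$ are orthogonal and give the prescribed singular values.

\textit{The other parameters.} We use bumps with random signs, a classical device for lower bounds in parametric integration \cite{HS}. Let $\mathcal D$ be the union of $M$ distant closed balls of radius $\Delta$, with centres $\mu_m$. By comparison of volumes, a maximal $\Delta/3$-separated subset of a ball has at least $3^P$ points. Choose one containing $\mu_m$, and select $2^P$ other points $\theta_{m,l}$ from it. On the $m$-th ball define
\[
f_k(\cdot\,;\mu)=A_{(k,m),\cdot}+L_f\sum_{l\le2^P}\big(\Delta/6-\|\mu-\theta_{m,l}\|_2\big)_+\,\varepsilon^{k,m,l},
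\]
with independent uniform vectors $\varepsilon^{k,m,l}\in\{-1,1\}^\cN$.

The bumps vanish at $\mu_m$ and their supports have disjoint interiors. Thus \eqref{lip} holds within each ball, and it holds between balls when they are sufficiently far apart. All these problems belong to $\mathcal C$ and have the same snapshots. By averaging, the method has an outcome $\ws$ with $\E_\varepsilon\Err(\ws)\le\epsilon$. Fix this outcome. In particular, $\|A(\ws-w)\|_\infty\le\epsilon$.

\textit{Nodes required by the snapshots.} The mass $\hat\omega_j$ that $\ws$ gives to block $j$ satisfies
\[
|\hat\omega_j-\omega_j|\le\frac{\epsilon\sqrt{\omega_j}}{s_j}=\frac1{C_0}\sqrt{\frac{\omega_j}{u_j}}.
\]
For heavy $j$, the right side is $18\omega_j/C_0<\omega_j$. Every heavy block therefore contains a node of $\ws$, and their total mass is at most $1/2$. The nodes of $\ws$ outside them carry mass at least $1/2$, and their number $\cK'$ satisfies $1\le\cK'\le\cK-R$.

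For light $j$, \eqref{hl} gives
\[
\hat\omega_j\le\frac{n}{8\bar u}+\frac1{C_0\sqrt{\bar u}}\le\frac n{\bar u}\Big(\frac18+\frac2{C_0}\Big)\le\frac n{4\bar u}.
\]
At most $\cK'$ light blocks have non-zero mass. Consequently, if $n>0$,
\begin{equation}\label{k1}
\cK'\ge2\bar u/n.
\end{equation}
This is trivially true also when there is no light index.

\textit{Nodes required by the other parameters.} Enumerate the sign vectors as $\varepsilon^1,\dots,\varepsilon^T$, with $T=2^PKM$. Evaluating the error at the points $\theta_{m,l}$ gives
\[
\frac\ell6\,\E\max_{b\le T}|\langle\varepsilon^b,\ws-w\rangle|\le2\epsilon.
\]
The expectation is a convex function of $\ws-w$, invariant under permutations and sign changes of the coordinates. It does not increase if we keep only the $\cK'$ coordinates above and replace their moduli by their average. These moduli have sum at least $1/2-1/4$, so
\begin{equation}\label{rad}
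\frac{\ell}{24\,\cK'}\,\E\max_{b\le T}\Big|\sum_{i\le\cK'}\varepsilon^b_i\Big|\le2\epsilon.
\end{equation}

To bound this expectation from below, put $t=\min\{\cK',1+\lfloor\log_{11}T\rfloor\}$. Form $t$ groups of $\lfloor\cK'/t\rfloor$ coordinates, discarding the rest by Jensen's inequality. By the Paley--Zygmund inequality, the signs in a group have sum at least $\frac12\lfloor\cK'/t\rfloor^{1/2}$ with probability at least $3/32>1/11$. For a fixed $b$, this happens in all groups with probability at least $1/(11T)$. It thus happens for some $b$ with probability at least $1-e^{-1/11}$.

The expectation in \eqref{rad} is therefore at least $(1-e^{-1/11})\sqrt{t\cK'/8}$. Since $\log T\ge q\log2$, we obtain
\[
c_1\ell\min\{1,\sqrt{q/\cK'}\}\le\epsilon
\]
with an absolute constant $c_1>0$. Take $C_0=\max\{20,2/c_1\}$, so that $\ell\min\{1,\sqrt{q/\cK'}\}\le a/2$. By the definition of $n_0$, this implies
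\begin{equation}\label{k2}
\cK'\ge4n_0.
\end{equation}

\textit{The total count.} If $n=0$, then $n_0=0$, every index is heavy and $\varphi(0)=R\le\cK-1$. Any sufficiently small positive value of $n$ then has the required properties.

Suppose that $n>0$. We use $u_j/(u_j+n)\le1-nb_j$ for heavy indices and $u_j/(u_j+n)\le u_j/n$ for light ones. This gives
\[
\varphi(n)\le R+n\Big(1-\sum_{j\ \rm heavy}b_j\Big)+\frac{\bar u}n.
\]
If $n=n_0$, the middle term is at most $\cK'/4$ by \eqref{k2}. Otherwise, by \eqref{kkt}, it equals $n\sum_{j\ \rm light}b_j\le\bar u/n$. In both cases \eqref{k1} yields $\varphi(n)\le R+\cK'\le\cK$. Hence $\mathcal E(\cK)\le2C_0\epsilon$.
\end{proof}

\section{Examples}
We illustrate the two terms of \eqref{new} separately, with $|\Omega|=1$ and equal weights in the full rule.

\subsection{Decaying singular values}
Consider the maximum error on the snapshots. Let $s_j=j^{-\alpha}$ for $j\le J$, with $\alpha>1/2$ and $J\ge2\cK$. Up to constants depending on $\alpha$, the bounds are as follows.
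\begin{center}
\begin{tabular}{l|c}
Estimate&Order of the bound\\\hline
\eqref{old} with $\cR=\cK$&at least $\sqrt\cN\,\cK^{-\alpha}$\\
\cite[Theorem 1.4]{NSU}, through the Euclidean norm&$\cK^{-\alpha}$\\
Theorem \ref{main}&$\cK^{-\alpha-1/2}$
\end{tabular}
\end{center}
For the last line, take $n$ of order $\cK$ and $\lambda$ of order $\cK^{-2\alpha}$. This rate is optimal by Theorem \ref{opt}, because $d_\lambda+n\le\cK$ forces $\lambda\ge s_{2\cK}^2$ and $n\le\cK$.

If $s_j=e^{-\beta j}$, Corollary \ref{cor} gives $O(e^{-\beta\cK})$ independently of $\cN$. An estimate requiring $C>1$ nodes per mode gives only the exponent $\beta\cK/C$.

Finally, let $s_j^2=J+1-j$ and $\cK=J$. The first term of \eqref{new2} is bounded away from zero for all $\cR$ and $n$ with $\cR+n+2\le J$. Theorem \ref{main}, with $\lambda=1$ and $n=\log(1+J/2)-1$, gives $O(1/\sqrt{\log J})$ as $J\to\infty$. So the truncated estimate \eqref{new2} is not optimal for every spectrum.

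\subsection{A Lipschitz family on the cube}
Let $K=1$ and $\mathcal D=[0,1]^P$. Let $\Xi$ be a uniform grid of $M$ cell midpoints, so that $\Delta=\frac12\sqrt P\,M^{-1/P}$. For fixed $P$, estimate \eqref{old} is at best of order $L_fM^{-1/P}$. Corollary \ref{cor} with $\cR=n=M\le\cN$ uses at most $2M+2$ nodes and gives
\begin{equation}\label{cube}
\E\Err(\ws)\le CL_f\sqrt P\,M^{-1/P}\min\Big\{1,\sqrt{\frac{P+\log M}{M}}\Big\}.
\end{equation}
For fixed $P$ and $L_f$, the number of snapshots and nodes that guarantees an accuracy $\epsilon$ falls from order $\epsilon^{-P}$ to order $(\epsilon^{-2}\log\epsilon^{-1})^{P/(P+2)}$.

No other fixed training set of size $M$ gives a better order with this number of nodes, once $\cN\ge8M+8$. Indeed, a ball of radius $\rho=\sqrt P\,M^{-1/P}/13$ has volume at most $(2\pi e/P)^{P/2}\rho^P\le3^{-P}/M$. The cube therefore contains at least $(3^P-1)M\ge2^PM$ points at distance at least $\rho$ from each other and from $\Xi$. Place bumps of radius $\rho/2$ at these points and take vanishing snapshots. The argument around \eqref{rad} gives a lower bound matching \eqref{cube} up to an absolute constant.

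\section{Conclusions}
We constructed sparse non-negative rules that improve each term of the estimate in \cite{MAB}, using the same data and the same Lipschitz hypothesis. A matching lower bound identifies the minimax uniform error for every weighted singular value sequence, up to absolute constants and one node.

This optimality refers to the class $\mathcal C$. On a prescribed parameter domain, the Lipschitz condition also relates neighbouring snapshots, and this information may permit better bounds. The numerical constants are large and have not been optimized, and we have not tested the algorithm numerically. Reducing the constants and comparing with existing methods on reduced basis problems are natural next steps.

\end{document}
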